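\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fstar}{f^{\star}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Relative Information Gain Bound\\ for Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The excess risk of Gaussian process regression with fixed design is controlled by the relative information gain. This was proved by \citet{flynn} using a localised PAC-Bayesian inequality. We give a self-contained proof that fits on one page. Convexity of the square reduces the problem to a quadratic form in the noise, and for Gaussian noise the relative information gain is exactly the cumulant generating function of this form. Sub-Gaussian noise can only make that function smaller, so Markov's inequality finishes the proof. The resulting bound has smaller constants than the original, allows singular kernel matrices, and holds at every learning rate, including that of the Bayesian posterior.
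\end{abstract}

\section{Introduction}

Suppose that at fixed inputs $x_1,\dots,x_n$ we observe
\[
y_i=\fstar(x_i)+\eps_i\,,
\]
where the noise is $\sigma$-sub-Gaussian and $\fstar$ belongs to the reproducing kernel Hilbert space $\cH$ of a kernel $k$. We write this as $y=\vf+\eps$ in $\R^n$, with $\vf:=(\fstar(x_i))_{i=1}^n$, and we let $K:=(k(x_i,x_j))_{i,j=1}^n$. Kernel ridge regression with learning rate $\eta>0$ estimates $\vf$ by $L_\eta y$, where
\[
L_\eta:=\eta K(I+\eta K)^{-1}
\]
is the smoothing matrix. This matrix is symmetric and its eigenvalues lie in $[0,1)$.

Three measures of complexity are attached to $K$. For $\eta>\beta\ge0$, the effective dimension, the information gain and the relative information gain are
\[
d_n(\eta):=\tr L_\eta\,,\qquad
\gamma_n(\eta):=\tfrac12\log\det(I+\eta K)\,,\qquad
\gamma_n(\eta,\beta):=\gamma_n(\eta)-\gamma_n(\beta)\,.
\]
The last of these is due to \citet{flynn}, whose main theorem uses it to bound the excess risk of Gaussian process regression with high probability. In that proof, $\gamma_n(\eta,\beta)$ emerges from the KL divergence to a data-dependent prior. We show that it can be read off from the smoothing matrix, and that no PAC-Bayesian argument is then needed.

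\subsection{Contributions}

We prove Flynn's theorem in full (Theorem~\ref{thm:main}). Beyond linear algebra, the proof uses the convexity of $t\mapsto t^2$, the Cauchy--Schwarz inequality, two scalar Gaussian integrals and Markov's inequality. It has no case distinction and no parameter to optimise, and it quotes no concentration inequality.

These tools are all standard. Our contribution is to notice that they fit together through the identity
\[
\gamma_n(\eta,\beta)=-\tfrac12\log\det(I-\theta L_\eta)\,,\qquad \theta=1-\beta/\eta\,,
\]
which turns the second learning rate $\beta$ into the parameter of a Chernoff bound.

The argument gives a stronger statement at no extra cost (Proposition~\ref{pro:risk}). The only restriction on the learning rates is $\eta>\beta\ge0$, and $K$ may be singular, as Flynn expected.

\subsection{Outline}

Section~\ref{sec:related} compares the proof with earlier arguments and gives the sources of its ingredients. Section~\ref{sec:rig} verifies the identity above, and Section~\ref{sec:risk} proves the theorem. These two sections contain the whole proof. As a supplement, Section~\ref{sec:rates} recovers Flynn's rates of convergence.

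\section{Related Work}
\label{sec:related}

\subsection{PAC-Bayesian Bounds for Gaussian Processes}

The only earlier proof of Theorem~\ref{thm:main} that we know is that of \citet[Section 4 and Appendix C]{flynn}. Its first stage uses the Donsker--Varadhan formula and the localisation technique of \citet{catoni}. Two exponential moment bounds are combined in order to exchange a distribution-dependent prior for a data-dependent one. Its second stage introduces a norm-constrained least squares estimate and splits into two cases according to the Lagrange multiplier. In each case, a Gaussian comparison distribution is chosen, and its empirical risk and its KL divergence to the prior are estimated. We use neither stage. The one estimate that the two proofs share is the comparison of $d_n(\eta)$ with $\gamma_n(\eta,\beta)$, which we reprove in Proposition~\ref{pro:identity}.

\subsection{Ridge Regression and Quadratic Forms}

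Risk bounds in terms of the effective dimension are classical \citep{zhang,bach}. Inequality \eqref{eq:convex} below is a pathwise version of a familiar bound on the expected risk, used for instance by \citet{avron}. Pathwise reductions of least squares to a quadratic form also arise from the offset complexities of \citet{liang}.

We handle the quadratic form by linearising it with an auxiliary Gaussian vector. This device is taken from \citet[proof of Theorem 1 and Remark 2]{hsu}. It is closely related to the method of mixtures, and for $\beta=0$ our inequality \eqref{eq:tail} is the fixed-design form of the self-normalised bound of \citet{abbasi}.

One could also approach the theorem through a bias--variance decomposition and the final tail inequality of \citet{hsu}. Written out, that route bounds a log-determinant by traces, optimises a Chernoff parameter, deals with a cross term between bias and noise, and then bounds the traces by a log-determinant again. We avoid these steps because the first log-determinant that we meet is already the one in the theorem.

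\section{Relative Information Gain and the Smoothing Matrix}
\label{sec:rig}

\begin{proposition}\label{pro:identity}
Let $\eta>\beta\ge0$ and $\theta:=1-\beta/\eta$. Then
\[
\gamma_n(\eta,\beta)=-\tfrac12\log\det(I-\theta L_\eta)\ \ge\ \tfrac{\theta}{2}\tr L_\eta\,.
\]
\end{proposition}

\begin{proof}
For the equality, take determinants in $I-\theta L_\eta=(I+\beta K)(I+\eta K)^{-1}$. For the inequality, apply $-\log(1-t)\ge t$ to each eigenvalue of $\theta L_\eta$.
\end{proof}

\section{Excess Risk Bounds for Gaussian Process Regression}
\label{sec:risk}

We use the setting of \citet{flynn}. For $\alpha>0$, the prior on the vector of function values is $\cN(0,\alpha K)$. The Gibbs distribution $Q_{n,\eta,\alpha}$ has density proportional to $g\mapsto\exp(-\eta\|g-y\|^2)$ with respect to this prior. It is thus the usual Gaussian process posterior for noise variance $1/(2\eta)$ \citep[Chapter 2]{rasmussen}, with mean $Ly$ and covariance $(I-L)\alpha K$, where $L:=L_{2\eta\alpha}$. Since $I-L=(I+2\eta\alpha K)^{-1}$, this reads
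\begin{equation}\label{eq:posterior}
Q_{n,\eta,\alpha}=\cN\big(Ly,\ \tfrac{1}{2\eta}L\big)\,.
\end{equation}
The excess risk of $g\in\R^n$ is $R_n(g):=\frac1n\|g-\vf\|^2$. We make one assumption on the noise.

\begin{assumption}\label{ass:subg}
For some $\sigma>0$ and all $v\in\R^n$, $\E\exp(v^\top\eps)\le\exp(\sigma^2\|v\|^2/2)$.
\end{assumption}

Flynn assumes that the $\eps_i$ are independent and that $\E e^{t\eps_i}\le e^{\sigma^2t^2/2}$ for all $t\in\R$. Multiplying these inequalities gives Assumption~\ref{ass:subg}.

\begin{proposition}\label{pro:risk}
Let $\eta>\beta\ge0$, $\alpha>0$ and $\delta\in(0,1]$. Under Assumption~\ref{ass:subg}, with probability at least $1-\delta$,
\[
n\int R_n\,\mathrm{d}Q_{n,\eta,\alpha}\le
\frac{(1+2\sigma^2\eta)\,\gamma_n(2\eta\alpha,2\beta\alpha)+2\sigma^2\eta\log\frac1\delta}{\eta-\beta}
+\frac{\|\fstar\|_{\cH}^2}{2\eta\alpha}\,.
\]
\end{proposition}

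\begin{proof}
Write $\gamma:=\gamma_n(2\eta\alpha,2\beta\alpha)$ and $\theta:=1-\beta/\eta$. Proposition~\ref{pro:identity}, at the learning rates $2\eta\alpha$ and $2\beta\alpha$, says that $\det(I-\theta L)^{-1/2}=e^{\gamma}$ and $\tr L\le2\gamma/\theta$. By \eqref{eq:posterior},
\begin{equation}\label{eq:split}
n\int R_n\,\mathrm{d}Q_{n,\eta,\alpha}=\|Ly-\vf\|^2+\frac{\tr L}{2\eta}\le\|Ly-\vf\|^2+\frac{\gamma}{\eta-\beta}\,.
\end{equation}
In an orthonormal eigenbasis of $L$, each coordinate of $Ly-\vf=L\eps+(I-L)(-\vf)$ is a convex combination of the corresponding coordinates of $\eps$ and $-\vf$. Convexity of the square therefore gives
\begin{equation}\label{eq:convex}
\|Ly-\vf\|^2\le\vf^\top(I-L)\vf+\eps^\top L\eps\,.
\end{equation}

\emph{The signal term.} Let $u:=(I-L)\vf$. Then $\vf=u+2\eta\alpha Ku$, so $u^\top\vf\ge2\eta\alpha\,u^\top Ku\ge0$. By the reproducing property and Cauchy--Schwarz,
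\[
(u^\top\vf)^2=\Big\langle\fstar,\sum_{i=1}^nu_ik(x_i,\cdot)\Big\rangle_{\cH}^2
\le\|\fstar\|_{\cH}^2\,u^\top Ku\le\frac{\|\fstar\|_{\cH}^2}{2\eta\alpha}\,u^\top\vf\,.
\]
Hence
\begin{equation}\label{eq:signal}
\vf^\top(I-L)\vf=u^\top\vf\le\frac{\|\fstar\|_{\cH}^2}{2\eta\alpha}\,.
\end{equation}

\emph{The noise term.} Let $z\sim\cN(0,\theta L)$ be independent of $\eps$. Integrating $\exp(z^\top\eps/\sigma)$ in the two possible orders, we find
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac{\theta\,\eps^\top L\eps}{2\sigma^2}\Big)
=\E\exp\Big(\frac{z^\top\eps}{\sigma}\Big)
\le\E\exp\Big(\frac{\|z\|^2}{2}\Big)
=\det(I-\theta L)^{-1/2}=e^{\gamma}\,.
\end{equation}
Here the inequality is Assumption~\ref{ass:subg}. The equalities on either side of it use $\E e^{tZ}=e^{t^2/2}$ and, for each eigenvalue $t\in[0,1)$ of $\theta L$, $\E e^{tZ^2/2}=(1-t)^{-1/2}$, where $Z\sim\cN(0,1)$. By Markov's inequality, with probability at least $1-\delta$,
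\begin{equation}\label{eq:tail}
\eps^\top L\eps\le\frac{2\sigma^2}{\theta}\Big(\gamma+\log\frac1\delta\Big)=\frac{2\sigma^2\eta}{\eta-\beta}\Big(\gamma+\log\frac1\delta\Big)\,.
\end{equation}
Substituting \eqref{eq:convex}, \eqref{eq:signal} and \eqref{eq:tail} into \eqref{eq:split} proves the claim.
\end{proof}

Flynn's theorem follows at once. We omit its hypothesis that $K$ is strictly positive-definite, which is not needed.

\begin{theorem}[\citealp{flynn}]\label{thm:main}
Let $n\ge1$, $\delta\in(0,1]$ and $\alpha>0$. Let $\eta\in(0,\frac{1}{2\sigma^2})$ and $\beta>0$ satisfy $\eta-2\sigma^2\eta^2-\beta-2\sigma^2\beta^2>0$. Under Assumption~\ref{ass:subg}, with probability at least $1-\delta$,
\[
\int R_n\,\mathrm{d}Q_{n,\eta,\alpha}\le
\frac{2\gamma_n(2\eta\alpha,2\beta\alpha)+\frac{1}{2\alpha}\|\fstar\|_{\cH}^2+2\log\frac1\delta}
{n(\eta-2\sigma^2\eta^2-\beta-2\sigma^2\beta^2)}\,.
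\]
\end{theorem}

\begin{proof}
Put $c:=\eta-2\sigma^2\eta^2-\beta-2\sigma^2\beta^2$. Then $0<c\le\eta-\beta\le\eta$, so Proposition~\ref{pro:risk} applies. In its bound, replace $2\sigma^2\eta$ by $1$ in the numerator, and replace $\eta-\beta$ and $\eta$ by $c$ in the denominators.
\end{proof}

Both leading factors of $2$ in the numerator can in fact be replaced by $1$. Indeed, with $s:=2\sigma^2\eta<1$ we have $c\le(1-s)(\eta-\beta)$, and so $(1+s)/(\eta-\beta)\le1/c$.

If $\eps\sim\cN(0,\sigma^2I)$, then \eqref{eq:mgf} is an equality. The relative information gain is then the cumulant generating function of $\eps^\top L\eps/(2\sigma^2)$, evaluated at $\theta$. The slope of this function at $\theta=0$ is half the effective dimension, and its value at $\theta=1$ is the information gain.

\section{Rates of Convergence for Mercer Kernels}
\label{sec:rates}

The passage from the risk bound to explicit rates is also short. We use the same condition on the kernel as \citet{vakili} and \citet{flynn}.

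\begin{assumption}\label{ass:mercer}
The kernel has an expansion $k(x,x')=\sum_{j\ge1}\xi_j\phi_j(x)\phi_j(x')$ with $\xi_j\ge0$ and $\|\phi_j\|_\infty\le\psi$ for all $j$.
\end{assumption}

Write $\delta_D:=\psi^2\sum_{j>D}\xi_j$. The next bound is due to \citet[Section 5.1]{flynn}, who has $\eta$ in place of $\eta-\beta$.

\begin{proposition}\label{pro:spectral}
Under Assumption~\ref{ass:mercer}, for $\eta>\beta>0$ and every integer $D\ge1$,
\[
2\gamma_n(\eta,\beta)\le D\log\frac\eta\beta+n(\eta-\beta)\delta_D\,.
\]
\end{proposition}

Together with Proposition~\ref{pro:risk}, it gives Flynn's rates at every fixed learning rate, and in particular at the Bayesian value $\eta=1/(2\sigma^2)$.

\begin{corollary}\label{cor:rates}
Fix $\eta>0$ and $\delta\in(0,1]$, and let $n\ge2$. Under Assumptions~\ref{ass:subg} and~\ref{ass:mercer}, each of the following holds with probability at least $1-\delta$, with constants independent of $n$ and of the inputs.
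\begin{enumerate}
\item If $\xi_j=O(j^{-p})$ with $p>1$, and $\alpha=n^{-1/(1+p)}$, then $\int R_n\,\mathrm{d}Q_{n,\eta,\alpha}=O(n^{-p/(1+p)})$.
\item If $\xi_j=O(e^{-bj^q})$ with $b,q>0$, and $\alpha=1$, then $\int R_n\,\mathrm{d}Q_{n,\eta,\alpha}=O(n^{-1}\log^{1/q}n)$.
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:rates}.

\section{Discussion}

The relative information gain controls the excess risk because it bounds the cumulant generating function of the noise term in \eqref{eq:convex}. The constraints linking $\eta$ and $\beta$ to $\sigma$ in Theorem~\ref{thm:main} come from the PAC-Bayesian route, and they are absent from Proposition~\ref{pro:risk}.

Our argument depends on the posterior mean being a fixed linear function of $y$. It does not replace Flynn's intermediate PAC-Bayesian inequality, which allows arbitrary priors. It also uses the fixed design in \eqref{eq:mgf}, where $L$ must not depend on the noise, so we make no claim about adaptively chosen inputs.

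\appendix

\section{Rates of Convergence}
\label{app:rates}

\subsection{Proof of Proposition~\ref{pro:spectral}}

We adapt the projection argument that \citet[Theorem 1]{janz} use for the effective dimension. Let $M:=\log(I+\eta K)-\log(I+\beta K)$, so that $\tr M=2\gamma_n(\eta,\beta)$. For every $\lambda\ge0$,
\[
\log\frac{1+\eta\lambda}{1+\beta\lambda}\le\min\Big\{\log\frac\eta\beta,\ (\eta-\beta)\lambda\Big\}\,.
\]
Hence $M\preceq\log(\eta/\beta)I$ and $M\preceq(\eta-\beta)K$. Put $v_j:=(\phi_j(x_i))_{i=1}^n$, so that $K=\sum_j\xi_jv_jv_j^\top$ and $\|v_j\|^2\le n\psi^2$. If $\Pi$ is the orthogonal projection onto the span of $v_1,\dots,v_D$, then
\[
\tr M=\tr(\Pi M)+\tr((I-\Pi)M)
\le D\log\frac\eta\beta+(\eta-\beta)\sum_{j>D}\xi_j\|(I-\Pi)v_j\|^2\,.
\]
The last sum is at most $n\delta_D$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

Take $\beta=\eta/2$. By Propositions~\ref{pro:risk} and~\ref{pro:spectral}, with probability at least $1-\delta$, for every $D\ge1$,
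\[
\int R_n\,\mathrm{d}Q_{n,\eta,\alpha}=O\Big(\frac Dn+\alpha\delta_D+\frac1{n\alpha}\Big)\,.
\]
In the first case $\delta_D=O(D^{1-p})$, and $D=\lceil n^{1/(1+p)}\rceil$ makes all three terms $O(n^{-p/(1+p)})$. In the second case,
\[
\sum_{j>D}e^{-bj^q}\le e^{-bD^q/2}\sum_{j\ge1}e^{-bj^q/2}\,,
\]
and the series on the right converges. Thus $D=\lceil(\frac2b\log n)^{1/q}\rceil$ gives $\delta_D=O(1/n)$, and all three terms are $O(n^{-1}\log^{1/q}n)$. \qed

\end{document}
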